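\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{examp}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\wt}{\operatorname{wt}}

\title[A planar threshold for strong recovery]{A planar threshold for strong recovery in synchronization over sign vectors modulo sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study group synchronization on the complete graph with $n$ vertices, over the group of sign vectors of length $m$ modulo a global sign, with independent coordinate noise of bias $\mu$. The Kesten--Stigum bound for this problem is $n\mu^4=1$. We identify an explicit algebraic threshold $\mu_c(n,m)$, determined by the enumeration of planar maps, and prove two matching results. If $\mu\ge(1+\epsilon)\mu_c$, all edge differences can be recovered exactly in randomized polynomial time, provided that $(\log n)^4\ll m\le e^{o(n)}$ and $n\mu^2\ge(2+\epsilon)\log(nm)$. No estimator can lower the constant $2$. If $\mu\le(1-\epsilon)\mu_c$, polynomials of degree up to $c_\epsilon n$ in the observed bits have vanishing correlation with the product of two coordinates of an edge difference. The threshold is asymptotic to the Kesten--Stigum bound exactly when $m=o(n)$. It is given by $n\mu^4=128/729$ when $m=n$, and it is lower by a power of $n$ when $m\ge n^{1+\delta}$.
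\end{abstract}

\maketitle

\section{Introduction}

In group synchronization, each vertex of a graph holds an unknown element of a group $\fG$, and each edge reports a noisy version of the difference between its endpoints. Strong recovery means finding every true difference. Stich \cite{Stich} proved that strong recovery is possible on the complete graph, for a fixed finite group, when the noise stays away from the level at which the observations become uniform. The estimator in \cite{Stich} lets the triangles through an edge vote on its value. We ask how far this kind of voting can be pushed when the noise approaches that level and the group grows with the graph.

Here is the example we will solve. Each vertex $u$ holds a vector $x_u\in\{\pm1\}^m$. The edge $uv$ reports the coordinatewise product $x_ux_v$, with each coordinate flipped with probability $(1-\mu)/2$, and the whole report is multiplied by an unknown sign. This is synchronization over $\{\pm1\}^m/\{\pm1\}$. A sign ambiguity on each edge is familiar from rotation averaging with quaternions \cite{HTDL}. The obvious way to remove it is to multiply two coordinates of each report. This leaves a $\mathbb Z/2\mathbb Z$ problem with bias $\mu^2$, in which triangle votes become reliable when $n\mu^8$ is large and spectral methods find a signal when $n\mu^4>1$. No nontrivial character of the group has a larger bias, so $n\mu^4=1$ is the Kesten--Stigum bound.

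There are other ways to cancel the signs. Take a tetrahedron, assign a different coordinate to each of its faces, and multiply the reports of that coordinate around that face. Each edge is used twice, so its sign cancels, and the vertex labels cancel around each face. The same works for any planar map. We will see that votes of this kind beat the Kesten--Stigum bound once $m$ is comparable to $n$, and that no polynomial of sublinear degree has a better threshold.

Exact recovery has been studied for $\mathbb Z/2\mathbb Z$ in \cite{ABBS,Ban} and for general alphabets in \cite{CSG}, and methods based on cycles are developed in \cite{LS}. For a fixed finite group with Gaussian or uniform noise, low-degree lower bounds indicate that the Kesten--Stigum bound is the limit of efficient detection \cite{KBK,Kun}; see also \cite{Li}. In block models that bound can be crossed when there are many communities \cite{CMSW}, and in graph matching an algorithmic threshold arises from the enumeration of trees \cite{MWXY}. The closest work in method is that of Luria and Peled \cite{LP}. They proved that Tutte's constant $256/27$ determines when the triangles of a random $2$-complex bound embedded discs. Our second moment argument uses their idea of excluding large separating triangles. In addition we need two kinds of vertices, sums that can be evaluated efficiently, and a converse that covers surfaces of every genus.

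Section 1.1 sets up the problem and Section 1.2 states the theorems. The algorithm is in Section 2, the lower bound for polynomials is in Section 3, and Section 4 treats estimators with unlimited time.

\subsection{Definitions/Problem Statement}
Let $\fG_m=\{\pm1\}^m/\{\pm1\}$ with $m\ge2$. The parameters $m$ and $\mu\in(0,1]$ are known and may depend on $n$.

\begin{defn}
In the problem $\fQ(n,m,\mu)$, the labels $X(u)$, $u\in[n]$, are independent and uniform on $\fG_m$. For each pair $u<v$ we observe $Y(u,v)=X(u)^{-1}X(v)\mathfrak N_{uv}$. Here $\mathfrak N_{uv}$ is the class of a vector $\eta_{uv}$, and the $\eta_{uv}(w)$, $w\in[m]$, are independent signs of mean $\mu$. A sequence of possibly randomized estimators has the \emph{strong recovery property} if, with probability tending to one, it returns $X(u)^{-1}X(v)$ for all $u,v$.
\end{defn}

The observer may pick a uniformly random representative $y_{uv}$ of each $Y(u,v)$. We can then write
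\begin{equation}\label{model}
y_{uv}(w)=s_{uv}\,x_u(w)\,x_v(w)\,\eta_{uv}(w),
\end{equation}
where the $s_{uv}$ and $x_u(w)$ are independent uniform signs, independent of $\eta$. Strong recovery amounts to finding all the bits
\begin{equation}\label{target}
x_u(w)\,x_v(w)\,x_u(w')\,x_v(w'),\qquad u\ne v,\quad w\neq w'.
\end{equation}

\begin{defn}
For $0<r<1$ put
\[
\alpha(r)=\frac{r^2(1+r)^3(3-r)}{(1+3r)^2},\qquad
\beta(r)=\frac{(1-r^2)^3(3-r)}{16r(1+3r)}.
\]
The ratio $\beta(r)/\alpha(r)=(1-r)^3(1+3r)/(16r^3)$ decreases from $\infty$ to $0$. The \emph{planar threshold} $\mu_c=\mu_c(n,m)$ is the unique positive number such that $(n\mu_c^4,m\mu_c^4)=(\alpha(r),\beta(r))$ for some $r$.
\end{defn}

The function $\alpha$ increases strictly to $1$. Letting $r\to1$ and $r\to0$ gives
\begin{equation}\label{limits}
n\mu_c^4\to1\quad\text{as } m/n\to0,\qquad\quad
nm^2\mu_c^{12}\to\tfrac{27}{256}\quad\text{as } m/n\to\infty .
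\end{equation}
Throughout, $\kappa=\mu^2$, the number $\epsilon\in(0,1)$ is fixed, and $c,C$ denote positive constants that do not depend on $n,m,\mu$.

\subsection{Main Results}

\begin{thm}\label{T1}
Suppose that $m/(\log n)^4\to\infty$ and $\log m=o(n)$. If
\[
\mu\ge(1+\epsilon)\mu_c(n,m)\qquad\text{and}\qquad n\mu^2\ge(2+\epsilon)\log(nm),
\]
then a randomized estimator running in time $(nm)^{O_\epsilon(1)}$ has the strong recovery property for $\fQ(n,m,\mu)$.
\end{thm}

The next theorem shows that the first condition is sharp for polynomials, even if they are only asked to correlate with a single bit.

\begin{thm}\label{T2}
There are $c,C>0$, depending only on $\epsilon$, such that the following holds for all large $n$ and all $m\ge2$. Let $\mu\le(1-\epsilon)\mu_c(n,m)$ and let $\theta$ be one of the bits \eqref{target}. Every real polynomial $f$ of degree at most $cn$ in the bits $y_{uv}(w)$ satisfies
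\[
(\E f\theta)^2\le Cn^{-1/2}\,\E f^2 .
\]
\end{thm}

Such bounds are the standard evidence of computational hardness for estimation \cite{HS,SW,SoW}. They are not lower bounds against all algorithms. Our last theorem shows that the second condition of Theorem \ref{T1} is needed by every estimator, while the first is not.

\begin{thm}\label{T3}
Suppose that $\log m=o(n)$.
\begin{enumerate}
\item[(a)] No estimator has the strong recovery property if $n\mu^2\le(2-\epsilon)\log(nm)$, or if $nm\mu^4\to0$.
\item[(b)] There is an absolute constant $C$ such that maximum likelihood has the strong recovery property if $n\mu^2\min(1,m\mu^2)\ge C\log(nm)$.
\end{enumerate}
\end{thm}

\begin{examp}
If $m=n$, then $r=1/3$ and $n\mu_c^4=128/729$. For $m=\lceil n^\gamma\rceil$ the theorems give the following thresholds for $\mu$. The last column omits logarithmic factors.
\[
\begin{array}{c|c|c}
&\text{Theorem \ref{T1}}&\text{unlimited time}\\\hline
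0<\gamma<1&n^{-1/4}&n^{-(1+\gamma)/4}\\
\gamma=1&(128/729)^{1/4}\,n^{-1/4}&n^{-1/2}\\
1<\gamma<5/2&(27/256)^{1/12}\,n^{-(1+2\gamma)/12}&n^{-1/2}\\
\gamma\ge5/2&\sqrt{2\log(nm)/n}&n^{-1/2}
\end{array}
\]
The middle column is matched, including its constant, by Theorem \ref{T2} in the first three rows and by Theorem \ref{T3} in the last. Thus the gap between the two columns closes at $\gamma=5/2$.
\end{examp}

\section{Synchronization Above the Planar Threshold}

The estimator first averages votes over many planar maps to get most of the bits \eqref{target} right. It then corrects the rest using observations that it has held back.

Call the elements of $[n]$ \emph{sites} and those of $[m]$ \emph{coordinates}, and regard the two sets as disjoint. Let $J$ be the complex whose triangles consist of two sites and one coordinate. Label its edge $uv$ by $s_{uv}$ and its edge $uw$ by $x_u(w)$. By \eqref{model}, each triangle of $J$ carries one observed bit, which is a noisy product of its three edge labels.

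For a set $Z$ of edges, let $\theta_Z$ be the product of their labels. Thus \eqref{target} is $\theta_Z$ for the quadrilateral $uwvw'$. For a set $S$ of triangles, let $\partial S$ be the set of edges lying in an odd number of them, and call $S$ a \emph{filling} of $\partial S$. Put $\xi_S=\mu^{-|S|}\prod_{uvw\in S}y_{uv}(w)$. If $S$ and $T$ fill $Z$, then
\begin{equation}\label{mom}
\E\,\xi_S\theta_Z=1,\qquad \E\,\xi_S\xi_T=\mu^{|S\triangle T|-|S|-|T|}=\kappa^{-|S\cap T|}.
\end{equation}

\begin{defn}
A \emph{triangulation} is a compact connected surface made by gluing triangles along sides, whose graph has no loops or multiple edges. It is \emph{typed} if its vertices are divided into sites and coordinates with exactly one coordinate in each triangle, and \emph{plain} if all its vertices are sites. A \emph{weighting} gives each site a weight $a>0$ and, in the typed case, each coordinate a weight $b>0$. We write $\wt(\Sigma)$ for the product of the vertex weights of $\Sigma$.

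Consider the total weight of all triangulated spheres of the given kind, up to isomorphism. The weighting is \emph{subcritical} if this total is finite after the vertex weights are multiplied by some factor larger than $1$. It is \emph{supercritical} if the total is infinite after they are multiplied by some factor smaller than $1$.
\end{defn}

\begin{lemma}\label{curve}
A plain weighting is subcritical for $a<27/256$ and supercritical for $a>27/256$. The typed weighting $(\rho\alpha(r),\rho\beta(r))$ is subcritical for $\rho<1$ and supercritical for $\rho>1$.
\end{lemma}

\begin{proof}
The first claim follows from Tutte's theorem \cite{Tut} that a triangle has $\Theta(k^{-5/2}(256/27)^k)$ triangulations with $k$ interior vertices.

Apart from the sphere with two triangles, typed spheres correspond to simple $2$-connected planar maps, by placing a coordinate in each face. We therefore need the domain of convergence of $G(a,b)=\sum a^{V-2}b^{F-2}$, summed over rooted maps of this kind with $V$ vertices and $F$ faces. We use the classical method of substitution; see \cite{BFSS} for its one-variable form.

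A \emph{network} is a rooted nonseparable planar map with at least two edges, from which the root edge has been removed. The ends of that edge are the poles. Give weight $x$ to every other vertex and weight $y$ to every face not incident with the root edge, and let $B(x,y)$ count networks. The enumeration of Brown and Tutte \cite{BT}, in parametric form, is
\begin{equation}\label{param}
N:=xyB=rt(1-r-t),\qquad x=r(1-t)^2,\quad y=t(1-r)^2 .
\end{equation}
A \emph{bundle} is either a single edge, or two parallel edges enclosing a face or a network. Bundles are counted by $W=1+y+y^2B$. A network with nonadjacent poles arises in exactly one way from a simple map by replacing each of its $V+F-3$ non-root edges with a bundle. So these networks are counted by $A=W\,G(xW,yW)$. Splitting a bundle at the edges that join its poles gives $W=1+(y+y^2A)W$, that is,
\begin{equation}\label{Phi}
W=\Phi(x,y,W):=1+yW+y^2W^2G(xW,yW).
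\end{equation}

Let $\mathcal D$ be the set of $(r,t)\in(0,1)^2$ with $4rt<(1-r)(1-t)$. A point of $\mathcal D$ is a fixed point of the increasing convex map $(r',t')\mapsto(x(1-t')^{-2},y(1-r')^{-2})$, and the derivative there has spectral radius less than $1$. It is therefore the least nonnegative fixed point. Hence the power series above converge, and \eqref{param} and \eqref{Phi} hold numerically, on $\mathcal D$. On the boundary curve $t=(1-r)/(1+3r)$, substitution gives
\[
x=\frac{16r^3}{(1+3r)^2},\qquad y=\frac{(1-r)^3}{1+3r},\qquad W=\frac{(1+r)^3(3-r)}{16r}.
\]
Thus $(xW,yW)=(\alpha(r),\beta(r))$ there, and $G(\rho\alpha(r),\rho\beta(r))$ is finite for every $\rho<1$.

Suppose it were finite for some $\rho>1$. Then $\Phi$ is analytic near the corresponding boundary point. Differentiating \eqref{param} gives
\begin{equation}\label{der}
xN_x=rt(1-t),\qquad yN_y=rt(1-r),\qquad xN_x+yN_y-N=rt.
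\end{equation}
So $W_y$ is positive and stays bounded as we approach that point. Since $W_y(1-\Phi_W)=\Phi_y\ge1$, we have $\Phi_W<1$ in the limit. By the implicit function theorem $W$, and hence $N$, extends analytically in $(x,y)$ near the limit point. By \eqref{der} so do $r$ and $t$. This is impossible, because the Jacobian of $(r,t)\mapsto(x,y)$ is $(1-r)(1-t)[(1-r)(1-t)-4rt]$, which tends to zero.
\end{proof}

It follows that $\mu_c(n,m)$ is nonincreasing in each argument. By definition $\mu_c^4$ is homogeneous of degree $-1$.

\begin{defn}
A \emph{shape} is a finite set of abstract triangles whose vertices are marked as sites or coordinates. Some vertices, the roots, carry fixed labels. A random set of triples is \emph{tractable} if it is produced as follows. First pick a shape uniformly from an explicit list of $n^{O(1)}$ shapes, all of bounded treewidth and with the same number $q=O(\log n)$ of non-root vertices. Then give these vertices distinct, uniformly random, unused labels of the right types.
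\end{defn}

Averaging products over random paths is the method of \cite{AMMSS}, and evaluating such averages by color coding follows \cite{HS}.

\begin{lemma}\label{avg}
Let $S,T$ be independent copies of a tractable random filling of $Z$. If $\E\kappa^{-|S\cap T|}=1+o(1)$, then $\theta_Z$ can be found in randomized polynomial time with error probability $o(1)$.
\end{lemma}

\begin{proof}
Let $\bar\xi$ be the average of $\xi_S$ over $S$. By \eqref{mom}, $\E(\bar\xi-\theta_Z)^2=o(1)$. Color all labels independently and uniformly with $q$ colors. The non-root labels of $S$ get distinct colors with probability $\pi=q!/q^q\ge e^{-q}$. Let $\xi'$ be $\pi^{-1}$ times the average over $S$ of $\xi_S$ times the indicator of this event. Dynamic programming over tree decompositions \cite{AYZ} computes $\xi'$ in time $2^{O(q)}(nm)^{O(1)}$. Its mean over the coloring is $\bar\xi$, and $\E\xi'^2\le\pi^{-1}\E\kappa^{-|S\cap T|}$. Average $\lceil n/\pi\rceil$ independent colorings and return the sign.
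\end{proof}

The hypothesis of Lemma \ref{avg} only becomes harder to meet as $\mu$ decreases, so we may lower $\mu$ when checking it.

\begin{lemma}\label{disc}
Fix a supercritical weighting. Let $\lambda=O(n^{-1/2})$ satisfy $n\lambda^2\ge a$ and, in the typed case, $m\lambda^2\ge b$. Let $\tau$ be a triangle of $J$ in the typed case and a triple of sites in the plain case. There is a tractable random triangulated disc $S$ with boundary $\partial\tau$ such that two independent copies satisfy $\E\lambda^{-|S\cap T|}=1+o(1)$.
\end{lemma}

\begin{proof}
All discs here have three ordered boundary vertices, with the coordinate last in the typed case. The weight of a disc is the product over its interior vertices.

\emph{Construction.} By supercriticality there is a finite set $\mathcal B$ of nonisomorphic discs, with total weight at least $2$, that all have the same numbers of interior vertices of each type. Let $k_0\ge1$ be their number of interior vertices. Mark an ordered triangle in each of them.

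Put $h=\lfloor\delta\log n\rfloor$ and $k=hk_0$, where $\delta>0$ is chosen below. A \emph{panel} is made from a sequence of $h$ members of $\mathcal B$, the last two of which are fixed, by inserting each member into the marked triangle of the one before. Two $3$-cycles in a disc enclose nested or disjoint regions. So for $h\ge3$ exactly one $3$-cycle encloses $(h-1)k_0$ vertices, and it determines the first member. By induction, different sequences give different panels. All panels have the same weight $\omega$, and their number $P=|\mathcal B|^{h-2}$ satisfies
\begin{equation}\label{gain}
P\omega\ge c2^h\ge n^{\delta/2}.
\end{equation}

Fix an integer $K\ge\max(3,1/\delta)$. Take a bipyramid over a cycle of $K+1$ sites, whose two apexes are coordinates in the typed case. Label one face by $\tau$ and remove it. Insert independent uniform panels into the other $2K+1$ faces. This is our shape $D$. It has $M=K+(2K+1)k$ interior vertices and $2M+1$ triangles. Its treewidth is bounded, since it is glued from bounded pieces along triangles. Every $3$-cycle of the bipyramid is a face, so every $3$-cycle of $D$ other than $\partial\tau$ lies in one panel.

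\emph{Overlaps.} Let $D,D'$ be the shapes of $S,T$. Let $F$ be a nonempty set of triangles of $D$, with $v$ non-root vertices, of which $v_1$ are sites and $v_2$ are coordinates. Put $d=2v-|F|$. If the labeled copy of $F$ lies in $T$, then some embedding of $F$ in $D'$ respects the roots, types and labels. A given embedding respects the labels with probability at most $2n^{-v_1}m^{-v_2}$. Hence
\begin{equation}\label{over}
\E\lambda^{-|S\cap T|}-1\le2\,\E\sum_{F}\lambda^{d}a^{-v_1}b^{-v_2}\,\#\{\text{embeddings of $F$ in $D'$}\},
\end{equation}
where we set $b=1$ in the plain case.

Suppose that $F$ contains $j$ panels entirely and $t$ panels partly. The graph of $F^+=F\cup\{\tau\}$ is simple and planar, so it has at most $3v+3$ edges. Therefore
\[
|\partial F^+|\le2(3v+3)-3(|F|+1)=3(d+1).
\]
In particular $d\ge-1$. Each partial panel has an interior edge in $\partial F^+$, so $t\le3(d+1)$. Also, $F$ has at most $|\partial F|\le3(d+2)$ components under adjacency across edges.

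If $d\le0$, then $\partial F^+$ is empty or a $3$-cycle. It is not $\partial\tau$, because $F$ is nonempty. The triangles missing from $F$ thus lie in a single panel, and $j\ge2K$.

An embedding is determined on each component by the image of one ordered triangle, so there are at most $(12M+6)^{3(d+2)}$ embeddings. An entire panel must be mapped onto $2k+1$ triangles bounded by a $3$-cycle, and hence onto a panel of $D'$. So an embedding exists with probability at most $(6(2K+1)/P)^j$ over $D'$.

With $L=\max(1,1/a,1/b)$ we have $a^{-v_1}b^{-v_2}\le\omega^{-j}L^{K+tk}$. There are at most $3^{2K+1}2^{(2k+1)t}$ sets $F$ with a given $t$. Put $\Lambda=(2^{2k+1}L^k(12M+6))^3$. Choose $\delta$ so small that $\Lambda\le n^{1/10}$ for large $n$; this choice does not depend on $K$. By \eqref{gain}, the right side of \eqref{over} is at most
\[
C\sum_{d\ge1}\Lambda^{d+2}\lambda^d+C\Lambda^2\lambda^{-1}n^{-\delta K}=O(n^{-1/5}).\qedhere
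\]
\end{proof}

\begin{lemma}\label{warm}
Suppose that $\mu\ge(1+\epsilon)\mu_c$, $n\kappa\to\infty$ and $m/(\log n)^4\to\infty$. There is a fixed set $W\subset[m]$ with $|W|\ge cm$, and a randomized polynomial time algorithm returning signs $z_v(w)$, $v\in[n]$, $w\in W$, with the following property. With probability tending to one, there are signs $c_v,c'_w$ such that $z_v(w)=c_vx_v(w)c'_w$ for all but $o(nm)$ pairs $(v,w)$.
\end{lemma}

\begin{proof}
By \eqref{limits} there are constants $A_0<1<A_1$ such that, at $\mu=(1+\epsilon)\mu_c$,
\begin{align*}
n\kappa^2&\ge1+\epsilon&&\text{if } m\le A_0n,\\
(1+\epsilon)^{10}\le\tfrac{256}{27}nm^2\kappa^6&\le(1+\epsilon)^{14}&&\text{if } m\ge A_1n.
\end{align*}
In the first two cases below we find each bit \eqref{target} with error probability $o(1)$. Fixing $u$ and $w'$ and applying Markov's inequality then proves the lemma with $W=[m]$.

\emph{Case 1: $m\le A_0n$.} We check Lemma \ref{avg} at $n\kappa^2=1+\epsilon$ for the quadrilateral $uw_1vw_2$. Take $k=O(\log n)$ with $(1+\epsilon/2)^k\ge n^2$. Choose a random third coordinate $w$, and random internally disjoint paths $P_1,P_2$ from $u$ to $v$, each through $k$ other sites. Let $S$ consist of the triangles joining each edge of $P_i$ to $w_i$ and to $w$, for $i=1,2$. This is a tractable filling.

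Let $j$ be the number of edges shared by two independent copies of the cycle $P_1\cup P_2$. Then $|S\cap T|\le2j$, and $|S\cap T|\le j$ unless the two copies use the same $w$. Therefore
\[
\E\kappa^{-|S\cap T|}\le1+\Big(\kappa+\frac1{m-2}\Big)\E\kappa^{-2j}.
\]
It remains to show that $\E\kappa^{-2j}=O(k^4)$. We sum over the set of shared edges. Put $n'=n-2k-2$, so that $n'\kappa^2\ge1+\epsilon/2$. The whole cycle contributes $O(1)$. Any other set is a union of vertex-disjoint arcs. An arc with $\ell$ edges that contains $i$ of the sites $u,v$ has $O(k^2)$ positions in the two cycles, and contributes a factor of at most $(n'\kappa^2)^{-\ell}(n')^{i-1}$. If $i=2$, then $\ell>k$. Summing over $\ell$, arcs with $i=0$ have total weight $O(k^2/n)$, and arcs with $i\ge1$ have total weight $O(k^2)$. At most two arcs have $i\ge1$, which gives the claim.

\emph{Case 2: $A_0n<m<A_1n$.} At $\mu=(1+\epsilon)\mu_c$ we have $\kappa\asymp n^{-1/2}$. By Lemma \ref{curve} and compactness, $(n\kappa^2,m\kappa^2)$ dominates one of finitely many supercritical weightings. Lemma \ref{disc} with $\lambda=\kappa$ and Lemma \ref{avg} then give $\theta_{\partial\tau}$ for any triangle $\tau$ of $J$. Each bit \eqref{target} is a product of two such values.

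\emph{Case 3: $m\ge A_1n$.} Use only the first $m'=\lceil m/(1+\epsilon)\rceil$ coordinates for now, and let $W$ consist of the others. Take the plain disc $S$ of Lemma \ref{disc} for $a=\frac{27}{256}(1+\epsilon)$ and the sites $1,u,v$. Give its $2M+1$ triangles distinct random coordinates, and replace each triangle by the three triangles of $J$ joining its sides to its coordinate. The result $\tilde S$ is a tractable filling of the cycle $1uv$.

Given $\tilde S$ and $T$, expose the coordinates of the triangles $\sigma\in T$ one at a time. At most six choices create an overlap of one triangle. One more choice creates an overlap of three if $\sigma\in S$. So
\[
\E\kappa^{-|\tilde S\cap\tilde T|}\le\Big(1+\frac6{(m'-2M)\kappa}\Big)^{2M+1}\E\lambda^{-|S\cap T|},\qquad \frac1\lambda=1+\frac1{(m'-2M)\kappa^3}.
\]
At $\mu=(1+\epsilon)\mu_c$ we have $m\kappa\ge c\sqrt n$ and $a\le n\lambda^2\le C$, so this is $1+o(1)$. By Lemma \ref{avg} and Markov's inequality we obtain signs $\hat s_{uv}$ that equal $c_us_{uv}c_v$ for all but $o(n^2)$ pairs, where $c_v=s_{1v}$ and $c_1=1$.

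For $w\in W$ the noise $\eta(w)$ is independent of $\hat s,s,x$. Put $t_v=c_vx_v(w)$. The symmetric matrix with entries $\hat s_{uv}y_{uv}(w)$ is the sum of $\mu tt^{\top}$, a matrix of Frobenius norm $o(\mu n)$, and a symmetric matrix with independent bounded centered entries. With probability $1-o(1)$ the last matrix has operator norm $O(\sqrt n)=o(\mu n)$ \cite[Section 4.4]{Ver}. By the Davis--Kahan theorem, the signs of a top eigenvector then agree with $t$ or $-t$ at all but $o(n)$ sites. Take these signs as $z(w)$, and apply Markov's inequality over $w$.
\end{proof}

Two simple tools complete the algorithm. The second is the semidefinite method of \cite{ABBS,Ban}, with the error probability that we need.

\begin{lemma}\label{vote}
Let $T$ be a sum of $N$ independent signs with means $\pm\mu$, at least three quarters of which have mean $\mu$. Then $\P(T\le0)\le e^{-N\kappa/8}$. Moreover, for $\phi=\frac12\min(N^{-1/2},(\mu N)^{-1})$,
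\[
\E\sin(\phi T)\ge c\min(1,\mu\sqrt N).
\]
\end{lemma}

\begin{proof}
The first bound is Hoeffding's inequality. Let $N'\in[N/2,N]$ be the number of positive means minus the number of negative means. Multiplying characteristic functions gives
\[
\E\sin(\phi T)=(\cos^2\phi+\kappa\sin^2\phi)^{N/2}\sin\big(N'\arctan(\mu\tan\phi)\big).
\]
The first factor is at least $c$. The angle is at most $1$ and is comparable to $N\mu\phi$.
\end{proof}

\begin{lemma}\label{sdp}
Let $t\in\{\pm1\}^N$, and let $b_{uv}$, $u<v$, be independent signs with $\E b_{uv}t_ut_v\ge\rho>0$, where $N\rho^2\to\infty$. Then $\pm t$ can be found in polynomial time, except with probability $Ne^{-(1-o(1))N\rho^2/2}+4e^{-N}$.
\end{lemma}

\begin{proof}
Maximize $\sum b_{uv}Z_{uv}$ over positive semidefinite matrices $Z$ with unit diagonal. By symmetry assume that $t=\mathbf 1$. Then $tt^\top$ is the unique maximizer if $\sum_{u<v}b_{uv}(f_u-f_v)^2>0$ for all unit vectors $f\perp\mathbf 1$. This condition is monotone in $b$, so we may assume that all the means equal $\rho$. The quadratic form is then at least $\min_u\sum_vb_{uv}-\|b-\E b\|$. The norm is at most $C\sqrt N=o(N\rho)$, except with probability $4e^{-N}$. Hoeffding's inequality bounds the probability that some row sum is below $2C\sqrt N$.
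\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $\max(\alpha(r),\beta(r))\ge c$, the hypotheses give
\begin{equation}\label{snr}
\kappa^2\ge c/\max(n,m),\qquad nm\kappa^2\ge c\min(n,m),\qquad n\kappa\to\infty.
\end{equation}
Split each of $[n]$ and $[m]$ into $R$ nearly equal blocks. Let $U$ be a union of three blocks of sites and $W^*$ a union of two blocks of coordinates. We run the following steps for each of the boundedly many choices of $U$ and $W^*$.

Put $A=[n]\setminus U$. By monotonicity and homogeneity, $\mu\ge(1+\epsilon/2)\mu_c(|A|,m-|W^*|)$ if the constant $R$ is large. Lemma \ref{warm} gives signs $z_v(w)$ on $A\times W$, where $W$ is disjoint from $W^*$. Condition on $s$, on $x$ and on this output, and suppose that the conclusion of the lemma holds.

\emph{Step 1: every site of $U$.} For $u\in U$, form the $A\times W$ matrix $\mathsf M$ with entries $y_{uv}(w)z_v(w)$. Write $\mathsf M=H+\Xi$, where $H$ is its mean. Then $H$ is within $o(\mu\sqrt{nm})$ of $\mu fg^\top$ in Frobenius norm, where $f_v=s_{uv}c_v$ and $g_w=x_u(w)c'_w$. The entries of $\Xi$ are independent, bounded and centered, with variance $1-\kappa$. Apply the inequalities of Bernstein and Hoeffding on a net of the unit sphere of $\mathbb R^W$, as in \cite[Chapter 4]{Ver}. Except with probability $Ce^{-|W|}$, this gives
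\[
\|\Xi^\top\Xi-(1-\kappa)|A|I\|\le C(\sqrt{nm}+m),\qquad\|H^\top\Xi\|\le C\|H\|\sqrt m .
\]
By \eqref{snr}, $\mathsf M^\top\mathsf M-(1-\kappa)|A|I$ is then within $o(\kappa nm)$ of $\kappa|A|gg^\top$ in operator norm. Let $z_u$ be the signs of a top eigenvector. With probability tending to one, every $u\in U$ has a sign $c_u$ such that $z_u(w)=c_ux_u(w)c'_w$ for all but $o(m)$ coordinates $w\in W$, uniformly in $u$.

\emph{Step 2: the edges inside $U$.} The noise on these edges has not been used. For $u,v\in U$ put $T_{uv}=\sum_{w\in W}y_{uv}(w)z_u(w)z_v(w)$. Given Step 1, the variables $c_us_{uv}c_vT_{uv}$ are independent and satisfy the hypothesis of Lemma \ref{vote}.

Suppose first that $m\kappa\ge(\log n)^2$. With probability tending to one, every $T_{uv}$ has sign $c_us_{uv}c_v$. Each triple of sites lies in some $U$, so we learn $\hat s_{uv}=s_{1u}s_{uv}s_{1v}$ for all $u,v\in[n]$, where $s_{11}=1$. For each $w$ we then have $\hat s_{uv}y_{uv}(w)=t_ut_v\eta_{uv}(w)$ with $t_u=s_{1u}x_u(w)$. Lemma \ref{sdp} finds all $m$ of these vectors up to sign, except with probability
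\[
nm\,e^{-(1-o(1))n\kappa/2}+4me^{-n}=o(1).
\]
They determine all the bits \eqref{target}.

Suppose instead that $m\kappa<(\log n)^2$. By \eqref{snr} we have $m<n$ for large $n$. Let $\hat s_{uv}$ be independent random signs with means $\sin(\phi T_{uv})$. For $w\in W^*$, the signs $\hat s_{uv}y_{uv}(w)$ satisfy the hypothesis of Lemma \ref{sdp} on $U$, with $t_u=c_ux_u(w)$ and $\rho=c\mu\min(1,\mu\sqrt m)$. By \eqref{snr}, $|U|\rho^2\ge c\min(\sqrt n,m)\gg\log n$. So with probability tending to one we find all the bits \eqref{target} with $u,v\in U$ and $w,w'\in W^*$. Every bit is covered by some choice of $U$ and $W^*$.
\end{proof}

\section{Impossibility of Low-Degree Synchronization Below the Threshold}

We bound the correlation of a polynomial by a percolation probability, and then bound that probability by counting surfaces. Declare each triangle of $J$ \emph{open} independently with probability $\kappa$. The first lemma is a bounded-degree counterpart of the information-percolation bounds of \cite{AB,PW}.

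\begin{lemma}\label{perc}
If $f$ has degree at most $D$, then
\[
(\E f\theta_Z)^2\le\E f^2\cdot\P(Z\text{ has a filling by at most $D$ open triangles}).
\]
\end{lemma}

\begin{proof}
Write $f=\sum_{|S|\le D}a_S\xi_S$. The edge labels are independent and uniform, so the terms with $\partial S\ne Z$ are orthogonal to $\theta_Z$ and to the remaining terms. We may therefore drop them. Put $g=\sum a_S\kappa^{-|S|}\mathbf 1\{S\text{ is open}\}$. By \eqref{mom}, $\E g=\E f\theta_Z$ and $\E g^2=\E f^2$. Since $g$ vanishes outside the stated event, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

A \emph{circuit} is a minimal nonempty set of triangles of $J$ with empty boundary.

\begin{lemma}\label{circ}
Every circuit is the image of a closed typed triangulation under a map that preserves types and is injective on triangles.
\end{lemma}

\begin{proof}
At each edge of $J$, pair up the triangles of the circuit that contain it, and glue disjoint copies of the triangles accordingly. This gives a closed surface without loops, which is connected by minimality. Choose the pairings to maximize its number of vertices.

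Suppose that two edges of the surface have the same endpoints $p,p'$. They lie over the same edge of $J$, so their four sides can be paired in two other ways. One of these splits the link of $p$ into two cycles. The link of $p'$ becomes one or two cycles, and no other link changes. This contradicts maximality.
\end{proof}

Write $|\Sigma|$ for the number of triangles of a closed triangulation, and $g=2-\chi(\Sigma)$ for its Euler genus. The surface need not be orientable. The next lemma shows that genus does not move the threshold. Its first step adapts the method of planarizing by breadth-first levels; see \cite{DV}.

\begin{lemma}\label{genus}
For each subcritical weighting, plain or typed, there is a constant $C$ such that for all $g\ge0$
\[
\sum_{\Sigma\text{ closed, of Euler genus }g}|\Sigma|^2\wt(\Sigma)\le C^{g+1}(g+1)^g .
\]
\end{lemma}

\begin{proof}
We encode $\Sigma$ by a slightly larger sphere together with some gluing data. Let $R$ be a large integer.

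\emph{Cutting.} Take a breadth-first spanning tree of the graph of $\Sigma$. Let $h$ be the distance from its root, extended linearly over triangles. Mark the integers in one residue class modulo $R$, chosen so that at most $3|\Sigma|/(2R)$ edges have $h$ constant and equal to a marked value. Put these edges in a set $\Gamma$.

Go through the non-tree edges in increasing order of $\max h$, and greedily select $g$ of them whose fundamental cycles form a basis of $H_1(\Sigma;\mathbb F_2)$. For each integer $j$, the selected cycles lying in the subcomplex $\{h\le j\}$ span the image of its first homology. Add to $\Gamma$ each selected edge, together with the first $R$ edges of the tree paths from its two ends to the root. Then
\begin{equation}\label{cut}
|\Gamma|\le3|\Sigma|/(2R)+(2R+1)g .
\end{equation}

Cut $\Sigma$ along $\Gamma$. A triangle on which $h$ is constant and marked becomes a piece by itself. The interior of any other piece, with its vertices removed, lies in $\{j<h<j+R\}$ for some marked $j$. A closed curve there is homologous to a sum of selected cycles in $\{h\le j+R\}$. Those cycles lie in $\Gamma\cup\{h\le j\}$, so they miss every such curve. The mod $2$ intersection form therefore vanishes on each piece, and each piece is planar.

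Glue the pieces back together along single edges in a tree pattern. We get a connected planar surface $\Pi$ with $2\ell$ boundary sides, where $\ell\le|\Gamma|$.

\emph{Capping.} Replace each boundary side $pq$ in turn by a path $p,q',p',q$, where $p',q'$ have the types of $p,q$. Join the two new vertices to the opposite vertex of the triangle. The graph is now simple, because only boundary sides could have been parallel. In the typed case, cover each boundary coordinate $w$, whose boundary neighbors are $p,q$, by triangles $pwz$ and $zwq$ with a new site $z$. Finally, cone off each boundary circle with a new vertex, which is a coordinate in the typed case.

The result is a sphere $\Sigma^\circ$ of the same kind as $\Sigma$, with at most $16\ell$ more triangles. It has at least as many vertices of each type, and at most $8\ell+g$ more in all. Hence $\wt(\Sigma)\le C^{\ell+g}\wt(\Sigma^\circ)$.

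Let $V^\circ$ be its number of vertices. We recover $\Pi$ from $\Sigma^\circ$ by naming the subdivision vertices and the capping vertices. There are at most $4\ell$ of each. So for any $\delta\in(0,1)$ there are at most $(1+\delta)^{2V^\circ}\delta^{-8\ell}$ possibilities for $\Pi$.

\emph{Regluing.} To recover $\Sigma$ we must match the boundary sides of $\Pi$. Gluing never lowers the Euler genus. It raises it by $2$ if the two sides are on different circles, and by $1$ if they are on the same circle and are glued with a twist. Gluing two untwisted pairs that cross on one circle raises it by $2$.

Perform gluings of these three kinds for as long as possible. They involve at most $g$ pairs. The remaining pairs form an untwisted noncrossing matching on each circle, which is determined by its pattern of opening and closing sides. So it suffices to mark each side as special, opening or closing, and to specify the pairs and twists among the special sides. This gives at most $9^\ell(4g+1)^g$ possibilities.

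By \eqref{cut} and $|\Sigma|\le2V^\circ$ we have $\ell\le3V^\circ/R+(2R+1)g$. The sum in the lemma is therefore at most
\[
C_1^{g+1}(4g+1)^g\sum_{\Sigma^\circ}(V^\circ)^2(1+\delta)^{2V^\circ}(C_1\delta^{-8})^{3V^\circ/R+(2R+1)g}\wt(\Sigma^\circ),
\]
where $C_1$ depends only on the weighting. Choose $\delta$ small and then $R$ large. By subcriticality the sum over spheres is at most $C^{g+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $D=\lfloor cn\rfloor$ and write $\theta=\theta_Z$, where $Z=\partial\{\sigma,\sigma'\}$ for the triangles $\sigma=uvw$ and $\sigma'=uvw'$. We must bound the probability in Lemma \ref{perc}. It increases with $\kappa$, so we may take $\mu=(1-\epsilon)\mu_c$. Put
\[
\Omega=\sum_\Delta|\Delta|^2\kappa^{|\Delta|},
\]
where the sum is over circuits with at most $D+2$ triangles.

Suppose that $S$ is an open filling with $|S|\le D$ and that $\sigma,\sigma'$ are closed. Then $S\cup\{\sigma,\sigma'\}$ is a disjoint union of circuits. One of them contains $\sigma$, and all its triangles other than $\sigma,\sigma'$ are open. Permutations of the sites and of the coordinates act transitively on triangles, and on ordered pairs of triangles sharing two sites. Hence the probability is at most
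\begin{equation}\label{prob}
2\kappa+\frac{\Omega}{\binom n2m\kappa}+\frac{\Omega}{\binom n2m(m-1)\kappa^2}.
\end{equation}

Let $\Sigma$ be a triangulation from Lemma \ref{circ}, with $V$ sites, $F$ coordinates and Euler genus $g$. By injectivity on triangles, $F\ge2$ and every coordinate has degree at least $3$. Euler's formula gives $|\Sigma|=2(V+F-2+g)$, so $g\le D$. Each $\Sigma$ has at most $n^Vm^F$ labelings.

Set $a=n\kappa^2$ and $b=m\kappa^2$. As $m/n\to\infty$ we have $b\to\infty$ and $ab^2\to(1-\epsilon)^{12}\frac{27}{256}$. So we can fix $A$ and $a_0<27/256$ such that $b\ge1$, $ab^2\ge c$ and $ab^2+1/b\le a_0$ whenever $m\ge An$.

\emph{Case 1: $m\le An$.} Here $\kappa^2\asymp1/n$, and
\[
n^Vm^F\kappa^{|\Sigma|}=\kappa^{2g-4}a^Vb^F .
\]
The point $(a,b)$ lies on a compact arc ending at $((1-\epsilon)^4,0)$. By Lemma \ref{curve}, every point of this arc is strictly dominated by a subcritical weighting $(a',b')$, and finitely many of these suffice. Since $F\ge2$, we have $a^Vb^F\le(b/b')^2a'^Vb'^F$. If the constant in $D$ is small enough, Lemma \ref{genus} gives
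\[
\Omega\le C\kappa^{-4}b^2\sum_{g\le D}\big(C(g+1)\kappa^2\big)^g\le Cm^2 .
\]
So \eqref{prob} is $O(n^{-1/2})$.

\emph{Case 2: $m\ge An$.} Put $\lambda=m\kappa^3$, so that $n\lambda^2=ab^2\asymp1$ and $\kappa/\lambda=1/b$. By Euler's formula,
\[
n^Vm^F\kappa^{|\Sigma|}=\lambda^{2g-4}(ab^2)^V\,b^{-(|\Sigma|-3F)} .
\]
The quantity $|\Sigma|-3F$ is the sum of $\deg(w)-3$ over the coordinates. It is therefore at least the number of coordinates of degree greater than $3$.

Delete each coordinate of degree $3$, merging its three triangles, and forget the types. We get a plain triangulation $\Sigma'$ of the same genus, with $|\Sigma|\le3|\Sigma'|$. We can recover $\Sigma$ from $\Sigma'$ and the set of surviving coordinates. Summing over that set gives each vertex of $\Sigma'$ a weight of at most $ab^2+1/b\le a_0$. If the constant in $D$ is small enough, Lemmas \ref{curve} and \ref{genus} give
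\[
\Omega\le C\lambda^{-4}\sum_{g\le D}\big(C(g+1)\lambda^2\big)^g\le Cn^2 .
\]
Since $\kappa\asymp(nm^2)^{-1/6}$, we have $\kappa\le Cn^{-1/2}$ and $m\kappa\ge c\sqrt n$. So \eqref{prob} is again $O(n^{-1/2})$.
\end{proof}

\section{Synchronization Without a Time Limit}

The arguments here are of the usual kind; compare \cite{ABBS,CSG}.

\begin{proof}[Proof of Theorem \ref{T3}]
(a) An observer can add noise, so for the first claim we may assume that $n\kappa=(2-\epsilon)\log(nm)$. Reveal $s$ and the first coordinate of every $x_u$. Strong recovery would then determine each vector $(x_u(w))_u$ up to sign. The optimal estimator of these vectors is maximum likelihood. It fails if $\sum_v\eta_{uv}(w)<0$ for some $u$ and some $w\ne1$.

Let $I$ be a set of $\lfloor n/\log n\rfloor$ sites. The sums $\sum_{v\notin I}\eta_{uv}(w)$, for $u\in I$ and $w\ne1$, are independent. By the moderate deviation estimate for binomial variables, each is below $-\delta n\mu$ with probability $e^{-(1+\delta+o(1))^2n\kappa/2}$. For small fixed $\delta$, this happens for some $(u,w)$ with probability tending to one. By Hoeffding's inequality, all the sums over $v\in I$ are at most $\delta n\mu$ with probability tending to one. So the estimator fails.

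Now let $nm\kappa^2\to0$. If $m\kappa>1$ along a subsequence, then $n\kappa\to0$ along it and the first claim applies. Otherwise, the $\chi^2$-divergence of the noise from the uniform law on $\fG_m$ is
\[
\tfrac12\big((1+\kappa)^m+(1-\kappa)^m\big)-1\le(m\kappa)^2 .
\]
The observations thus carry at most $n^2(m\kappa)^2=o(nm)$ nats of information about the labels. The edge differences are uniform on $2^{(n-1)(m-1)}$ values, so Fano's inequality rules out recovery.

(b) For $g\in\fG_m$, let $|g|\le m/2$ be the least number of minus signs in a representative. Put $\iota=\kappa\min(1,m\kappa)$. We claim that the Bhattacharyya coefficient between the laws of $\mathfrak N$ and $g\mathfrak N$ is at most $e^{-c\iota|g|}$.

Let $j=|g|\ge1$. Each law is a mixture of two product measures, so the coefficient is at most $(1-\kappa)^{j/2}+(1-\kappa)^{(m-j)/2}$. This is at most $e^{-j\kappa/4}$ when $j\kappa\ge3$. When $j\kappa<3$, draw a random sign with mean $\sin(\phi T)$ from the $j$ flipped coordinates, as in Lemma \ref{vote}, and another from the remaining coordinates. The law of their product does not depend on the representative. Its means under the two laws are $\pm\rho$, with $\rho^2\ge cj\iota$. By data processing the coefficient is at most $\sqrt{1-\rho^2}$, which proves the claim.

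A competing labeling $(g_uX(u))_u$ is thus at least as likely as the truth with probability at most $\exp(-c\iota\sum_{u<v}|g_ug_v|)$. Translate it so that $g_u$ is the identity at a site $u$ minimizing $\sum_v|g_ug_v|$. Then $\sum_{u<v}|g_ug_v|\ge\frac n2\sum_v|g_v|$. The error probability is therefore at most $(1+e^{-c\iota n/2})^{nm}-1$, which tends to zero when $n\iota\ge C\log(nm)$.
\end{proof}

\section{Conclusion/Open Questions}

For sign vectors modulo sign on the complete graph, planar maps play the role that triangles play in \cite{Stich}. Under the hypotheses of Theorem \ref{T1} they give strong recovery in polynomial time down to $\mu_c$, and below $\mu_c$ polynomials of degree up to $cn$ fail. Several questions remain.

The exponent in our running time grows as $\mu$ approaches $\mu_c$. Can a message passing algorithm reach the threshold quickly? Does the same curve govern nonabelian quotients such as $O(d)/\{\pm I\}$, with $d^2$ in the role of $m$? Finally, following the question with which \cite{Stich} ends, what is the threshold on a sparse expander, where the graph limits the supply of small planar maps?

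\end{document}
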